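# When Static Feedback Can Replace a Clock or a Planner: A Semiglobal Criterion for Multi-Input Underactuated Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Static zero dynamics policies are guaranteed to stabilize an underactuated system near a controllable equilibrium. Larger regions are often reached with a clock or a motion planner, and we ask when these can be removed. Consider a smooth system on Euclidean space in actuation decomposition, with $m$ inputs, relative degree at least two, and controllable linearization at the origin. Assume one of the following:

1. $m\ge2$, and the highest actuated derivative, viewed as an input, admits a uniformly globally stabilizing time-varying policy or a smooth control Lyapunov function.
2. $m\ge6$, and the system has a continuous family of converging open-loop trajectories with uniformly bounded overshoot.

We prove that every compact set lies in the region of attraction of some smooth static state feedback *if* the origin belongs to an unbounded connected set of linearly controllable equilibria, and *only if* it belongs to an unbounded connected set of equilibria. The feedback stores the clock and the planner's memory in the actuated coordinates themselves. We apply the criterion to mechanical systems with indefinite centrifugal forces.

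## I. Introduction

An *underactuated* system must be steered through the few coordinates that its inputs reach. Compton, Jimenez Rodriguez, Csomay-Shanklin, Yue and Ames [1] formalize this with *zero dynamics policies*, which prescribe the actuated coordinates as functions of the unactuated ones. For single-input systems they construct such a policy near a linearly controllable equilibrium. They enlarge its region of attraction by learning from optimal trajectories, and a hybrid version has been run on hardware [2]. They leave existence on larger domains open.

Behind that question lies a more basic one: when does the ability to plan stabilizing motions on a large region imply that *any* smooth static feedback works there? Da and Grizzle [3] turn trajectory libraries into feedback, but their controller uses a clock and their trajectories must not cross. General existence theorems make similar concessions, by using relaxed controls [4], time dependence [5], [6] or discontinuous feedback [7]. Smooth static feedback is guaranteed for control-affine systems with a smooth control Lyapunov function [4], and by backstepping from a static virtual control [8]. Both assume a time-invariant solution from the start. Coron and Praly [9] showed that an input integrator can make a system statically stabilizable when it was not before. On the negative side, there are topological necessary conditions for static stabilization [10]–[13]. We know of no general result that passes from a time-varying stabilizer, or from open-loop plans, to smooth static feedback on large regions.

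This paper gives such a result, Theorem 2, for smooth systems on Euclidean space with relative degree at least two and a linearly controllable origin. With two or more inputs, the clock can be removed from a uniformly globally stabilizing policy for the highest actuated derivative. With six or more, it suffices to have continuous open-loop plans with uniformly bounded overshoot, and these may cross. In both cases one further condition is needed: an unbounded connected set of linearly controllable equilibria must pass through the origin. Apart from the word "controllable," that condition is necessary.

The conclusion is semiglobal. It provides a static feedback rather than an invariant graph over the unactuated coordinates, and it does not cover a single input.

The construction drives the highest actuated derivatives around a fast loop. Position along the loop serves as a clock, and small displacements across it serve as memory. A loop has a hole, which must be closed before all trajectories can converge. We close it over a distant equilibrium, outside the prescribed initial set. This step imitates the cancellation of critical points in Morse theory [14]. Our treatment of crossing plans borrows the induction on dimension from engulfing [15] and generic perturbation from embedding theory [16].

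## II. Preliminaries

We use the actuation decomposition of [1], with $m\ge2$ inputs and relative degree $\gamma\ge2$:

$$
\dot\eta_1=\eta_2,\quad\dots,\quad\dot\eta_\gamma=u,\qquad \dot z=\omega(\eta,z). \tag{1}
$$

Here $\eta_i,u\in\mathbb R^m$ and $z\in\mathbb R^{n_z}$. The map $\omega$ is $C^\infty$, vanishes at the origin, and may depend on all the $\eta_i$. Setting $v=\eta_\gamma$ and $x=(\eta_1,\dots,\eta_{\gamma-1},z)\in\mathbb R^n$ gives

$$
\dot x=f(x,v),\qquad \dot v=u. \tag{2}
$$

We write $\zeta=(x,v)$, $|\zeta|=\max(|x|,|v|)$ and $\mathbb B_r=\{|x|\le r\}$. As usual, $\mathcal K_\infty$ denotes the increasing homeomorphisms of $[0,\infty)$.

An *equilibrium* is a zero of $f$. Since $\gamma\ge2$, every equilibrium has $v=0$. It is *controllable* if the pair $(f_x,f_v)$ is controllable there, which is equivalent to controllability of the linearization of (2).

**Assumption 1.** The origin is controllable.

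Let $\mathcal E$ be the connected component of the origin in the set of equilibria. Let $\mathcal E_c\subset\mathcal E$ be its component in the set of controllable equilibria. By the implicit function theorem, $\mathcal E_c$ is an $m$-dimensional submanifold of $\{v=0\}$.

**Definition 1.** System (2) is *semiglobally statically stabilizable* if, for each compact $\mathcal C\subset\mathbb R^{n+m}$, some $C^\infty$ feedback $u=u(x,v)$ makes the origin locally exponentially stable with $\mathcal C$ in its region of attraction.

**Definition 2.** A *time-varying policy* is a continuous map $\psi(t,x)$, locally Lipschitz in $x$, for which the origin of $\dot x=f(x,\psi(t,x))$ is uniformly globally asymptotically stable. A *reduced CLF* is a smooth, proper, positive definite function $V(x)$ with $\inf_v\nabla V(x)\cdot f(x,v)<0$ for all $x\ne0$.

A smooth time-varying policy is a zero dynamics policy with a clock, for the output $v-\psi(t,x)$.

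**Definition 3.** A *planner* is a continuous map $(t,x_0)\mapsto\zeta(t,x_0)=(x,v)$ on $[0,\infty)\times\mathbb R^n$ such that $\dot x=f(x,v)$, $x(0,x_0)=x_0$, $v(0,0)=0$, and $\zeta(t,x_0)\to0$ as $t\to\infty$. It must also have *uniformly bounded overshoot*: for some $\alpha\in\mathcal K_\infty$,

$$
|\zeta(t,x_0)|\le\alpha(|\zeta(t',x_0)|)\qquad\text{whenever }t\ge t'.
$$

Enlarging $\alpha$, we may assume $\alpha(r)\ge r$ and $|\zeta(0,x_0)|\le\alpha(|x_0|)$.

We will make changes of coordinates

$$
v_{\rm old}=\psi_0(x)+R(x)\,v,\qquad \psi_0(0)=0, \tag{3}
$$

with $\psi_0$ and $R$ smooth and $R$ invertible. After a static change of input, these preserve the form (2). They also preserve the existence of each object in Definitions 1–3.

We use two standard tools.

*Chattering.* On compact sets, a partition of unity in $v$ approximates $f(x,v)$ by $\sum_j\mu_j(v)f(x,v_j)$, with smooth $\mu_j\ge0$ and $v_j\ne0$. Trajectories of a finite sum of vector fields are uniform limits of paths that follow the summands in rapid succession. The convergence is uniform over finite times and over compact sets of initial states and parameters.

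*The disc theorem* [17, Ch. 8]. Two orientation-preserving embeddings of a closed $m$-ball into a connected open subset of $\mathbb R^m$ differ by an ambient isotopy with compact support in that subset. For $m\ge2$, removing finitely many disjoint smooth closed balls leaves such a subset connected.

## III. Storing a Controller in the Actuated Coordinates

### A. Required Properties of Programs

Two coordinates of $v$ will form an oscillator. The other $k=m-2$ will act as *registers* $w\in W=[-2,2]^k$. When $m=2$ there are no registers.

**Definition 4.** A *program* is a finite list of smooth vector fields $X_1,\dots,X_l$ on $\mathbb R^n\times\mathbb R^k$, called *steps*. Each step has one of two types.

- A *move* is $(\chi_i(x,w)f(x,v_i),\,0)$, where $v_i\ne0$ is constant and the *weight* $\chi_i\ge0$ has compact support in $\mathbb R^n\times\operatorname{int}W$.
- A *write* has zero $x$-component and leaves $\mathbb R^n\times W$ forward invariant.

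A *run* starts with any $w\in W$ and follows the steps in order, each for unit time. The program *carries* $K$ into $U$ if every run starting with $x\in K$ ends with $x\in U$.

**Definition 5.** System (2) is *programmable* if there is $\hat\alpha\in\mathcal K_\infty$, with $\hat\alpha(r)\ge2r$, such that for all $r,R,\delta>0$ some program has these properties:

- (a) it carries $\mathbb B_R$ into $\mathbb B_{\hat\alpha(r)}$;
- (b) along every run starting in $\mathbb B_r$, $x$ stays within $\delta$ of its initial value;
- (c) $\chi_i(x,w)=0$ whenever $|x|\le r$ and $|v_i|\le r$.

**Lemma 1.** *Let $\phi\ge0$ be smooth with compact support, and let $\psi(t,x)$ be continuous and locally Lipschitz in $x$. On a finite time interval, the trajectories of $\dot x=\phi(x)f(x,\psi(t,x))$ are uniformly approximated, up to parametrization, by the runs of a program whose weights vanish wherever $\phi$ does. The same holds for finite sums $\sum_j\phi_j(x)f(x,v_j)$ with $v_j\neq0$ and each $\phi_j$ like $\phi$.*

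*Proof.* Chattering gives moves with weights independent of $w$. Multiply these weights by a bump function of $w$ equal to one on $[-1,1]^k$. Then put in front a write that contracts $W$ into $[-1,1]^k$. ∎

### B. Local Policies along an Arc of Equilibria

The next lemma carries out the linearization argument of [1] along a whole arc. Put $\sigma(s)=\frac12\tanh s$.

**Lemma 2.** *Let $c:[-2,5]\to\mathbb R^n$ be a smooth embedding such that $c(0)=0$ and each $(c(s),0)$ is a controllable equilibrium. Let $\Gamma=c([-1,4])$. After a change (3), there are an arbitrarily thin compact neighborhood $T=\{N\le5\}$ of $\Gamma$ and smooth functions $s,N$ on $T$, with $s$ extending the arc parameter and $N\ge0$ vanishing exactly on $\Gamma$, that satisfy the following. For each $C\ge1$, all small $\varepsilon>0$, and $|v|\le C\varepsilon$:*

1. *$\dot N<0$ where $\frac12\le N\le5$;*
2. *$\dot s>0$ where $s\le4$ and $v_1\ge\varepsilon/2$;*
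3. *under $v=-\varepsilon\sigma(s)e_1$, the origin has Hurwitz linearization and attracts $T$.*

*Proof.* Let $A(s)$ and $B(s)$ denote $f_x$ and $f_v$ along the arc. Then $Ac'=0$, and the pair induced on $\mathbb R^n/\mathbb Rc'$ is controllable. LQR on this quotient gives a smooth gain $K(s)$ with $Kc'=0$, such that $A+BK$ has a simple zero eigenvalue and its other eigenvalues are stable.

Let $\ell(s)$ be the left null vector of $A+BK$ with $\ell c'=1$. Controllability gives $\ell B\ne0$. Take tubular coordinates $x=c(s)+E(s)y$, where the columns of $E$ form a frame of $\ker\ell$. Write $g(x,v)=ds\cdot f(x,v)$. Then $g(x,KEy)=O(|y|^2)$, and $g_v=\ell B$ on the arc.

Choose a smooth $H(s)\ge0$ that vanishes on $[-1,4]$ and has $H'\ne0$ elsewhere. On a coordinate box around $\Gamma$, the implicit function theorem gives

$$
\psi_0=KEy+O(|y|^2+|H'|)\qquad\text{with}\qquad g(x,\psi_0)=-H'(s).
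$$

On the same box, choose an invertible $R(x)$ with $g_v(x,\psi_0)R=e_1^\top$. Shrinking the box, extend $\psi_0$ to $\mathbb R^n$ by a cutoff. Extend $R$ by contracting its argument to the origin near the boundary of the box. In the new coordinates,

$$
\dot s=-H'(s)+v_1+O(|v|^2),\qquad
\dot y=\bar A(s)y+O(|y|^2+|H'|+|v|),
$$

with $\bar A(s)$ Hurwitz. Solve $\bar A^\top\Pi+\Pi\bar A=-I$. Near $\Gamma$ and for small $v$,

$$
\tfrac{d}{dt}\,y^\top\Pi y\le-\tfrac12|y|^2+C_1|y|\,(|H'|+|v|). \tag{4}
$$

Thus $y^\top\Pi y+C_1^2H$ strictly decreases off $\Gamma$ when $v=0$. Let $N$ be a large multiple of it. Claim 1 follows by compactness, and claim 2 follows from the equation for $s$.

Under the policy in claim 3, $T$ is forward invariant and $\dot s=-H'(s)-\varepsilon\sigma(s)(1+O(\varepsilon))$. Hence $s\to0$, and then $y\to0$ by (4). The linearization is block triangular, with diagonal blocks $-\varepsilon/2$ and $\bar A(0)$. ∎

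We regard $N$ as greater than $5$ outside $T$.

### C. Static Realization

Assume that $\mathcal E_c$ is unbounded and that (2) is programmable after every change (3). Fix a compact set $\mathcal C\subset\mathbb B_{r_0}\times\mathbb R^m$.

Choose an arc as in Lemma 2 with $|c(s)|>r_0+2$ for $s\ge2$. Take $T$ so thin that the *far zone*

$$
F=\{N\le2,\ s\ge2\}
$$

lies in $\{|x|>r_0+1\}$. We work in the coordinates of Lemma 2. Choose a closed round ball $\Delta\subset\mathbb R^m$, centered at zero, with $\mathcal C\subset\mathbb B_{r_0}\times\Delta$. Choose $r$ larger than both $r_0+1$ and the radius of $\Delta$, with $T\subset\mathbb B_r$.

**The program.** Pick $r'\in(0,r)$ with $\mathbb B_{\hat\alpha(r')}\subset\{N<1\}$. We use three programs.

- $P_{\rm in}$ is given by Definition 5 with parameters $(r',\hat\alpha(r),r'/2)$. Choose $R'\ge\hat\alpha(r)$ so that its weights are supported in $\{|x|\le R'\}$.
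- $P_{\rm out}$ is given by Definition 5 with parameters $(r,R',r'/2)$.
- $P_0$ is given by Lemma 1, applied to the policy of Lemma 2(3). Its weights are supported over $T$. Its runs from $\{N\le2\}$ stay in $\{N<3\}$ and end in $\mathbb B_{r'/2}$.

Let $P=(X_1,\dots,X_l)$ consist of $P_0$, then $P_{\rm out}$, then $P_{\rm in}$. These choices give three properties.

- **(P1)** $P$ carries $\mathbb B_{R'}$ into $\{N<3\}$.
- **(P2)** Runs of $P$ from $\{N\le2\}$ stay in $\{N<3\}$. Indeed, once $P_0$ has ended they stay in $\mathbb B_{3r'/2}$.
- **(P3)** The steps of $P_0$ preserve $\mathbb B_r$. Runs of $P_{\rm out}$ from $\mathbb B_r$ stay in $\mathbb B_{R'}$. The steps of $P_{\rm in}$ preserve $\mathbb B_{R'}$.

**The model.** Let $\xi=(p,w)\in\mathbb R^2\times\mathbb R^k$, and let $(\rho,\theta)$ be polar coordinates for $p$. Put $p^*=(-10,0)$, $\xi^*=(p^*,0)$ and $p^\perp=(-p_2,p_1)$. The program will be executed in the sector

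$$
\Sigma=\{\rho\ge6,\ \pi/4\le\theta\le\pi/2\}.
$$

Choose smooth bumps $\vartheta_i(\theta)\ge0$ of integral one, with disjoint supports arranged in order in $(\pi/4,\pi/2)$. Choose smooth $\lambda_i(\rho)\in[0,1]$, supported in $(6,13)$ and equal to one on $[7,12]$, such that $\lambda_{i+1}(\rho)>0$ implies $\lambda_i(\rho)=1$. Let $\mu(p)\ge0$ be smooth and vanish exactly on $\Sigma$.

Next choose three smooth functions of $(x,p)$ with values in $[0,1]$.

| Function | Equal to one on | Supported in |
|---|---|---|
| funnel $\beta_1$ | $p_1\le-3,\ p_2\ge\frac13$ | $p_1<-\frac52,\ p_2>0$ |
| gate $\beta_2$ | $N\le3,\ p_1\le-9$ | $N<4,\ p_1<-8$ |
| shortcut $\beta_3$ | $N\le1,\ s\ge3,\ p_2\le0$ | $x\in F,\ p_2<1$ |

Set $\beta=1-\prod_j(1-\beta_j)$. Also define the planar sets

$$
G=\{p_1\le-8,\ \rho\le11\},\qquad L=\{\rho\le5\}\cup\{p_2\le1,\ \rho\le11\}.
$$

Choose a smooth closed $m$-ball $\mathcal G\subset\{p_1<-7,\ \rho<12\}\times\operatorname{int}W$ whose interior contains a compact neighborhood $\mathcal G_0$ of $G\times\{0\}$. Choose a smooth closed $m$-ball $\mathcal L$, disjoint from $\Sigma\times\mathbb R^k$, whose interior contains $\mathcal G$ and $L\times\{0\}$. Such a ball exists because the complement of $\Sigma\times\mathbb R^k$ is open and star-shaped.

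Let $\chi(x,\xi)\in[0,1]$ be smooth and equal to one near $\{N\le4\}\times G\times\{0\}$ and near $F\times L\times\{0\}$. Require

$$
\operatorname{supp}\chi\subset(\operatorname{int}T\times\mathcal G_0)\cup\big((\operatorname{int}T\setminus\mathbb B_{r_0+1})\times\mathcal L\big).
$$

With $v_\varepsilon=\varepsilon(\xi-\xi^*-\sigma(s)e_1)$, the model system is

$$
\begin{aligned}
p'&=(1-\beta)\,p^\perp+\beta\,(p^*-p),\\
(x,w)'&=\big(\chi f(x,v_\varepsilon),\,-\mu(p)\,w\big)+\sum_i\lambda_i(\rho)\vartheta_i(\theta)X_i(x,w).
\end{aligned} \tag{5}
$$

We call $\chi f(x,v_\varepsilon)$ the *local term*. It vanishes for $p\in\Sigma$. Near $\Sigma$, the point $p$ rotates at unit speed. A traversal of $\Sigma$ therefore executes an initial portion of a run of $P$, and executes all of it when $7\le\rho\le12$.

Let $I\subset(\pi/4,\pi/2)$ be an open interval that contains the angular supports of the steps of $P_{\rm out}$ and whose closure meets no other such support. Define

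$$
\mathcal A=\{5\le\rho\le14,\ \theta\notin I\}\times W.
$$

**Lemma 3.** *For all small $\varepsilon>0$, the equilibrium $(0,\xi^*)$ of (5) has Hurwitz linearization and attracts $\mathbb B_{r_0}\times\mathcal A$.*

*Proof.* On the support of $\chi$ we have $|v_\varepsilon|\le C\varepsilon$, so Lemma 2 applies. In particular, the local term does not increase $\max(N,\frac12)$, and it preserves $\mathbb B_r$ and $\mathbb B_{R'}$. Direct calculation gives

$$
\begin{aligned}
\rho\rho'&=\beta\,(-10p_1-\rho^2),\\
\rho^2\theta'&=(1-\beta)\rho^2+10\beta p_2,\\
\tfrac12\big(|p-p^*|^2\big)'&=-10(1-\beta)p_2-\beta|p-p^*|^2.
\end{aligned} \tag{6}
$$

Thus $\max(\rho,10)$ never increases. The registers stay in $W$, and $x$ moves only within a compact set. So the orbits in question are bounded.

Near $(0,\xi^*)$, the $\xi$-equation is autonomous and exponentially stable. The linearization is therefore Hurwitz by Lemma 2(3). The *trap* $\{N\le3,\ p_1\le-9\}$ is forward invariant, and $\xi\to\xi^*$ in it. The limit set of an orbit in the trap lies in $\{N\le3,\ \xi=\xi^*\}$, which is in the basin by Lemma 2(3). Since the basin is open, it contains the trap.

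Suppose that an orbit from $\mathbb B_{r_0}\times\mathcal A$ never enters the trap. Call a crossing of the ray $\{p_1=0,\ p_2>4\}$ a *passage*. Passages are transverse, and every visit to $\Sigma$ ends in one.

*Step 1: at all times, $\rho\ge5$ or $x\in F$.* By (6), $\rho'\ge0$ wherever $\rho\le5$ and $\beta_3=0$. Hence the orbit can enter $\{\rho<5\}$ only with $x\in F$. While $\rho<5$, only the local term moves $x$, and the first component of $v_\varepsilon$ exceeds $\varepsilon/2$. By Lemma 2, $x$ remains in $F$.

*Step 2: after any passage, the orbit reaches $\{|p-p^*|<1\}$ before it can return to $\Sigma$.* While $p_1$ decreases from $0$ to $-3$, we have $\rho>4$, $p_2>\sqrt7$ and $\beta_3=0$. After that $\beta=1$, so $p$ moves straight toward $p^*$ until $p_2=\frac13$. On this segment the ratio $|p-p^*|/p_2$ is constant and less than $3$, which proves the claim. Consequently, a passage with $N\le3$ leads to the trap.

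*Step 3: there is at most one passage.* At the first passage, $x\in\mathbb B_{R'}$. This follows from (P3), since the orbit did not start in the middle of $P_{\rm out}$. Suppose there is a second passage, and consider the interval from the time given by Step 2 until that passage. On this interval $\rho\le11$.

If $\beta_3>0$ at some time in the interval, then $N\le2$ at that time. This persists until the orbit enters $\Sigma$, if it does. By (P2), $N<3$ at the second passage.

Otherwise, take the last time in the interval with $p_1\le-8$. At that time $p_1=-8$ and $p_1'\ge0$, which forces $p_2\le0$. The funnel and the gate vanish along the counterclockwise circular arc from this point to the passage ray. By uniqueness of solutions, $p$ follows that arc, whose radius lies in $[8,11]$. All of $P$ is executed, and $N<3$ at the second passage by (P1).

In either case Step 2 leads to the trap, a contradiction.

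*Step 4: the limit set $\Omega$ cannot exist.* By Step 3 the orbit eventually avoids $\Sigma$, and $\Omega$ meets neither the passage ray nor $\Sigma$. We will use the following observation repeatedly.

$(\ast)$ It is impossible that $\beta_2=\beta_3=0$ and $\rho\ge5$ throughout $\Omega$.

Indeed, (6) would then give $\theta'>0$ on the compact invariant set $\Omega$, so $\Omega$ would meet the ray.

A continuous function that is eventually monotone along the orbit is constant on $\Omega$. Applied to $|w|$, this gives $w=0$ on $\Omega$. Applied to $\max(\rho,10)$, together with (6) and $(\ast)$, it gives $\rho\le10$ on $\Omega$. By Step 1, the choice of $\chi$, and $(\ast)$, it follows that $\chi$ does not vanish identically on $\Omega$.

Now $\max(N,\frac12)$ is constant on $\Omega$, so Lemma 2(1) gives $N\le\frac12$ there. Because the orbit avoids the trap, eventually $p_1>-9$, and the first component of $v_\varepsilon$ is at least $\varepsilon/2$. Lemma 2(2), applied to $\min(s,3)$, then gives $s\ge3$ on $\Omega$.

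Hence $\beta=1$ at the points of $\Omega$ with $p_2\le0$. Also $p\ne p^*$ on $\Omega$. By (6), $|p-p^*|$ has negative derivative everywhere on $\Omega$, which is impossible on a nonempty compact invariant set. ∎

It remains to identify $\xi$ with $v$. For each move $X_i$, choose a smooth closed $m$-ball $\mathcal S_i$ containing every $\xi$ at which $\lambda_i\vartheta_i\chi_i$ can be nonzero. Call it a *station*. We take the stations pairwise disjoint and inside $(\Sigma\cap\{\rho<13\})\times\operatorname{int}W$. Those of $P_{\rm out}$ have $\theta\in I$, and the others lie in $\operatorname{int}\mathcal A$.

**Lemma 4.** *For all small $\varepsilon>0$ and every $\delta>0$, there is a smooth family of diffeomorphisms $\Psi_x$ of $\mathbb R^m$ such that:*

1. *$\Psi_x(\xi)=v_\varepsilon$ wherever $\chi\ne0$;*
2. *$|\Psi_x(\xi)-v_i|<\delta$ wherever $\lambda_i\vartheta_i\chi_i\ne0$;*
3. *$\Psi_x(\mathcal A)\supset\Delta$ for $|x|\le r_0$.*

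*Proof.* Enlarge $\Delta$ slightly, keeping its radius below $r$, so that no $v_i$ lies on its boundary. Choose pairwise disjoint small target balls, one within $\delta$ of each $v_i$ and on the same side of $\partial\Delta$. Since all $v_i\neq0$, we can take them disjoint from a fixed neighborhood of zero. To *place* a station is to map it onto its target.

Choose a smooth closed ball $\mathcal B\subset\operatorname{int}\mathcal A$ whose interior contains $\mathcal G$ and the stations of $P_0$ and $P_{\rm in}$. We construct an orientation-preserving diffeomorphism $\Psi^0$ by repeated use of the disc theorem.

First map $\mathcal B$ onto a round ball $\Delta'$ whose interior contains $\Delta$ and all the targets. Next, using diffeomorphisms supported inside $\Delta'$, make the map equal to $\xi\mapsto\varepsilon(\xi-\xi^*)$ on $\mathcal G$, and place the stations of $P_0$ and $P_{\rm in}$. Finally, using diffeomorphisms supported outside $\Delta$, place the stations of $P_{\rm out}$ with $|v_i|>r$. Each operation is performed in the complement of the balls already treated. The result satisfies $\Psi^0(\mathcal B)\supset\Delta$.

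The embeddings $\Psi^0$ and $\xi\mapsto\varepsilon(\xi-\xi^*)$ of $\mathcal L$ agree on $\mathcal G$, and both avoid the placed stations. Shrinking $\mathcal L$ into $\mathcal G$ while fixing $\mathcal G_0$ shows that they are isotopic relative to $\mathcal G_0$, away from those stations. Extend this to an ambient isotopy. Continue the isotopy by placing the remaining stations, keeping the images of $\mathcal L$ and of the placed stations fixed. We obtain a smooth family $\Psi^t$, $0\le t\le1$.

Choose a smooth $t(x)\in[0,1]$ equal to $0$ for $|x|\le r_0$ and to $1$ for $|x|\ge r_0+1$. Then $\Psi^{t(x)}$ satisfies claim 3. It satisfies claim 2 because, by Definition 5(c), the stations not placed by $\Psi^0$ are inactive for $|x|\le r$.

To obtain claim 1, compose with

$$
v\mapsto v-\varepsilon\,\sigma(s(x))\,\varphi(v)\,e_1.
$$

Here $s$ is extended smoothly to $\mathbb R^n$, and $\varphi$ is a fixed bump function equal to one near zero, supported inside $\Delta$ and away from the targets. For small $\varepsilon$ this map is a diffeomorphism that preserves $\Delta$ and fixes the targets. ∎

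**Theorem 1.** *Let Assumption 1 hold, let $\mathcal E_c$ be unbounded, and let (2) be programmable after every change (3). Then (2) is semiglobally statically stabilizable.*

*Proof.* Given $\mathcal C$, make the construction above and fix a small $\varepsilon$. The compact set $\mathbb B_{r_0}\times\mathcal A$ reaches any given neighborhood of $(0,\xi^*)$ in uniformly bounded time. It therefore remains in the basin under any smooth perturbation of (5) that vanishes on a fixed neighborhood of $(0,\xi^*)$ and is uniformly small enough on a fixed large compact set.

Take $\Psi$ from Lemma 4, and define the strictly positive function

$$
\tilde\chi=\chi+\sum_{\text{moves}}\lambda_i\vartheta_i\chi_i+\delta'(1-\chi),\qquad\delta'>0.
$$

Replace the $x$-equation of (5) by $x'=\tilde\chi f(x,\Psi_x(\xi))$. If first $\delta$ and then $\delta'$ are chosen small, this is a perturbation of the kind just described.

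Let $Y(x,\xi)$ be the $\xi$-component of (5). Dividing the perturbed field by $\tilde\chi$ preserves its orbits and gives

$$
\dot x=f(x,\Psi_x(\xi)),\qquad\dot\xi=Y/\tilde\chi.
$$

In the coordinates $v=\Psi_x(\xi)$, this is system (2) under the smooth static feedback

$$
u=\frac{\partial\Psi}{\partial x}\,f(x,v)+\frac1{\tilde\chi}\,\frac{\partial\Psi}{\partial\xi}\,Y,\qquad\xi=\Psi_x^{-1}(v).
$$

The point $(0,\xi^*)$ corresponds to the origin, and $\tilde\chi=1$ near it, so the linearization is Hurwitz. By Lemma 4(3), the basin contains $\mathbb B_{r_0}\times\Delta\supset\mathcal C$. ∎

## IV. Programs from Policies and Plans

### A. Policies with a Clock

**Lemma 5.** *If (2) has a time-varying policy or a reduced CLF, then it is programmable.*

*Proof.* Fix $r$ and $R\ge2r$.

Given a policy $\psi$, uniform stability provides $\alpha\in\mathcal K_\infty$ with $|x(t)|\le\alpha(|x(t')|)$ for $t\ge t'$. Choose a compactly supported cutoff $\phi$ that vanishes on $\mathbb B_r$ and equals one for $2r\le|x|\le\alpha(R)+1$. Solutions of $\dot x=\phi f(x,\psi)$ from $\mathbb B_R$ reach $\mathbb B_{2r}$ in uniformly bounded time. Any later excursion from $\mathbb B_{2r}$ follows the original closed loop, so it stays in $\mathbb B_{\alpha(2r)}$. Lemma 1 gives a program satisfying (a) with $\hat\alpha(r)=2\alpha(2r)$. Its weights vanish on $\mathbb B_r$, which gives (b) and (c).

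Given a reduced CLF $V$, choose $\alpha\in\mathcal K_\infty$ such that $V(x')\le V(x)$ implies $|x'|\le\alpha(|x|)$. A partition of unity gives a field $\sum_j\phi_j(x)f(x,v_j)$, with compactly supported weights vanishing on $\mathbb B_r$, along which $V$ never increases and strictly decreases for $2r\le|x|\le\alpha(R)$. The same argument applies. ∎

### B. Open-Loop Plans

To follow a plan, the controller must know its initial state, which is too large to fit in the registers. We store two linear functions of that state and recover it from these and the current state. Recovery fails only on a set of codimension two, near which the plan is stopped early and then restarted.

Let $f_1,\dots,f_l$ be smooth compactly supported vector fields with flows $\Phi^i_t$. A *schedule* is a map $\tau=(\tau_1,\dots,\tau_l):\mathbb R^n\to\mathbb R^l$. It defines maps

$$
h_0(x)=x,\qquad h_i(x)=\Phi^i_{\tau_i(x)}(h_{i-1}(x)).
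$$

Its *tracks* are $h(x,i-1+t)=\Phi^i_{t\tau_i(x)}(h_{i-1}(x))$ for $0\le t\le1$.

**Lemma 6.** *If (2) has a planner, there is $a\in\mathcal K_\infty$, with $a(r)\ge2r$, that has the following property. For all $0<r\le R^*$ there are fields $f_i=\phi_i(x)f(x,v_i)$ and a smooth schedule, positive on $\mathbb B_{R^*}$, such that*

$$
|h(x,t)|<a(\max(|x|,r)),\qquad|h(x,l)|<a(r) \tag{7}
$$

*for $x\in\mathbb B_{R^*}$ and $t\in[0,l]$. Here $v_i\neq0$, and $\phi_i\ge0$ is smooth with compact support and vanishes on $\mathbb B_r$ if $|v_i|\le r$.*

*Proof.* For $x_0\in\mathbb B_{R^*}$, put

$$
t_-=\inf\{t:|\zeta(t,x_0)|<4r\},\qquad t_+=\min\{t:|\zeta(t,x_0)|\le3r\}.
$$

These times are finite and satisfy $t_-\le t_+$. The first is upper semicontinuous and the second is lower semicontinuous. By the insertion theorem [18], some continuous function $t_*(x_0)$ lies between them.

Stop each plan at $t_*$. Before that time $|\zeta|>3r$, and at that time $|\zeta|\le\alpha(4r)$. Throughout, $|\zeta|\le\alpha(\alpha(|x_0|))$.

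Choose a compactly supported cutoff $\phi(x,v)$ that vanishes for $|\zeta|\le2r$ and equals one for $3r\le|\zeta|\le\alpha(\alpha(R^*))$. The stopped plans solve $\dot x=\phi f$. Rescale their time intervals to $[0,1]$ and apply chattering with $x_0$ as a parameter. This gives fields $\phi(x,v_i)f(x,v_i)$ and a continuous nonnegative schedule satisfying (7), with $a(r)=2\alpha(\alpha(4r))$. The inequalities are strict, so a smooth positive approximation of the schedule satisfies them too. ∎

Call a set *$d$-thin* if it lies in a countable union of smooth images of manifolds of dimension at most $d$. For $d<0$ this means that it is empty.

Given a smooth schedule and a smooth map $b:\mathbb R^n\to\mathbb R^2$, put $E_i=(h_i,b)$. Call $x\in\mathbb B_{R^*}$ *ambiguous* if, for some $i$, either $dE_i(x)$ is not injective or $E_i(x)=E_i(x')$ for another point $x'\in\mathbb B_{R^*}$. The ambiguous set is compact, because a limit of double points is a double point or a singular point.

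**Lemma 7.** *Let $Q\subset\mathbb B_{R^*}$ be $d$-thin. There are an arbitrarily small affine perturbation of $\tau$ and an affine map $b$ for which the ambiguous points of $Q$ form a $(d-2)$-thin set.*

*Proof.* Replace $(\tau,0)$ by $(\tau,0)+\Lambda$, where $\Lambda:\mathbb R^n\to\mathbb R^{l+2}$ is affine, and call the result $(\tau,b)$. We show that almost every $\Lambda$ works. It suffices to fix $i\ge1$ and let $x$ range over one smooth image of a $d$-manifold. For $t\in\mathbb R^i$, let $\Phi_t=\Phi^i_{t_i}\circ\dots\circ\Phi^1_{t_1}$, which is a diffeomorphism.

For double points, use the unknowns $(x,t,t')$ and define $x'=\Phi_{t'}^{-1}\Phi_t(x)$. On the open set where $x'\ne x$, impose

$$
\tau_{1:i}(x)=t,\qquad\tau_{1:i}(x')=t',\qquad b(x)=b(x').
$$

These are $2i+2$ equations in $d+2i$ unknowns. They are submersive in $\Lambda$, since an affine map takes independent values at distinct points. By parametric transversality [17, Ch. 3], for almost every $\Lambda$ their solutions form a manifold of dimension $d-2$.

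For singular points, suppose $dE_i(x)e=0$ with $e\ne0$. Set $t=\tau_{1:i}(x)$ and $\nu=d\tau_{1:i}(x)e$. Then

$$
e=-(\partial_x\Phi_t)^{-1}(\partial_t\Phi_t)\,\nu.
$$

In particular $\nu\ne0$, and we may normalize $|\nu|=1$. Use the unknowns $(x,t,\nu)$ and define $e$ by this formula. On the open set where $e\ne0$, impose

$$
\tau_{1:i}(x)=t,\qquad d\tau_{1:i}(x)e=\nu,\qquad db\,e=0.
$$

These are $2i+2$ equations in $d+2i-1$ unknowns, again submersive in $\Lambda$. For almost every $\Lambda$, their solutions form a manifold of dimension $d-3$. ∎

**Lemma 8.** *If $m\ge6$ and (2) has a planner, then it is programmable.*

*Proof.* Fix $r\le R$ and $\delta$. Write $a^j$ for the $j$th iterate of $a$, and apply Lemma 6 with $R^*=a^n(R)$. We construct $n$ rounds.

*Choosing the schedules.* Let $Q_0=\mathbb B_R$. Given $Q_{j-1}$, apply Lemma 7 with a perturbation small enough to preserve positivity and (7). Denote the resulting tracks by $h^j$ and the ambiguous set by $D_j$. Put

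$$
Q_j=h^j\big((Q_{j-1}\cap D_j)\times[0,l]\big).
$$

Inductively, $Q_j$ is compact, lies in $\mathbb B_{a^j(R)}$, and is $(n-j)$-thin. Since $Q_{n-1}$ is $1$-thin, it misses $D_n$. Hence $Q_n=\emptyset$.

*Choosing where to stop.* We work backward from $O_n=\emptyset$, with all neighborhoods relative to $\mathbb B_{R^*}$. Given an open set $O_j\supset Q_j$, the set

$$
U_j=\{x\in\mathbb B_{a^{j-1}(R)}:\ h^j(x,[0,l])\subset O_j\}
$$

is relatively open in $\mathbb B_{a^{j-1}(R)}$ and contains $Q_{j-1}\cap D_j$. The compact sets $Q_{j-1}\setminus U_j$ and $D_j$ are therefore disjoint. Choose a continuous $\kappa_j:\mathbb R^n\to[0,l]$ equal to $l$ near the first and to $0$ near the second. Then choose an open set $O_{j-1}\supset Q_{j-1}$ with

$$
O_{j-1}\cap\mathbb B_{a^{j-1}(R)}\subset U_j\cup\{\kappa_j=l\}.
$$

Finally, multiply $\kappa_j$ by a cutoff that vanishes on $\mathbb B_r$ and equals one outside $\mathbb B_{2r}$.

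Round $j$ is the map $x\mapsto h^j(x,\kappa_j(x))$. By (7), a point of $\mathbb B_R$ lies in $\mathbb B_{a^j(R)}$ after $j$ rounds. If it enters round $j$ in $O_{j-1}$, then either it is already in $\mathbb B_{2r}$, or it completes its plan, or it ends in $O_j$. Since $O_n$ is empty, every point of $\mathbb B_R$ lies in $\mathbb B_{a(r)}$ at the start or end of some round. By (7), it finishes in $\mathbb B_{a^{n+1}(r)}$. Points of $\mathbb B_r$ never move.

*Executing a round with four registers.* Drop the index $j$. Each $E_{i-1}$ is injective on the compact set $\mathbb B_{R^*}\cap\operatorname{supp}\kappa$. By the Tietze theorem, there are bounded continuous functions $g_i\ge0$ with $g_i\circ E_{i-1}=\tau_i$ on this set.

First assign $(w_1,w_2)\leftarrow b(x)$ and $w_3\leftarrow\kappa(x)$, and set any registers beyond the fourth to zero. Then, for $i=1,\dots,l$, assign

$$
w_4\leftarrow\min\{1,\max\{0,\,w_3-i+1\}\}\;g_i(x,w_1,w_2)
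$$

and follow $f_i$ for time $w_4$. Whenever the first factor is nonzero, all earlier motions have been completed, so $g_i$ returns the correct time. These operations produce exactly $h(x,\kappa(x))$.

Rescale the registers so that all assigned values lie in $[-1,1]$. An assignment $w_\iota\leftarrow g$ is approximated by the write $w_\iota'=\lambda(\tilde g-w_\iota)$, where $\lambda$ is large and $\tilde g$ is a smooth approximation of $g$ with $|\tilde g|\le1$. A timed motion is approximated by a move whose weight is $\phi_i(x)$ times a smooth nonnegative function of $w$ supported in $\operatorname{int}W$.

There are finitely many operations and each is continuous, so these approximations converge uniformly along runs from $\mathbb B_R$. This proves (a), with $\hat\alpha=2a^{n+1}$, and (b). Property (c) comes from Lemma 6. ∎

### C. The Criterion

The remaining ingredient is a global form of the classical index obstruction [10], [11].

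**Lemma 9.** *If $\mathcal E$ is bounded, there is a compact set that is not contained in the region of attraction of the origin under any locally Lipschitz static stabilizer.*

*Proof.* The set $\mathcal E$ is a compact component of the locally compact set $f^{-1}(0)$. It therefore lies in a compact, relatively open subset of $f^{-1}(0)$. Hence there is a bounded open set $O\supset\mathcal E$ with $f\ne0$ on $\partial O$.

The Brouwer degree of $(f,u)$ on $O$ is independent of the continuous feedback $u$. Taking $u$ to be a nonzero constant shows that this degree is zero. An asymptotically stable equilibrium has index $(-1)^{n+m}$ [10, §52]. So every stabilizer has a second closed-loop equilibrium in $O$, and its basin does not contain $\overline O$. ∎

**Theorem 2.** *Consider the smooth system (1), with $\gamma\ge2$ and controllable linearization at the origin. Suppose that either*

- *$m\ge2$ and there is a time-varying policy or a reduced CLF; or*
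- *$m\ge6$ and there is a planner.*

*Then the system is semiglobally statically stabilizable if $\mathcal E_c$ is unbounded, and only if $\mathcal E$ is unbounded.*

*In particular, if $\mathcal E$ is an $m$-dimensional submanifold whose uncontrollable points are isolated, then the system is semiglobally statically stabilizable if and only if $\mathcal E$ is noncompact.*

*Proof.* The hypotheses are preserved by every change (3). Sufficiency therefore follows from Theorem 1 with Lemma 5 or Lemma 8, and necessity is Lemma 9. For the last claim, removing a closed discrete set from a connected manifold of dimension $m\ge2$ leaves a connected dense set. So $\mathcal E_c$ is dense in $\mathcal E$. ∎

**Corollary 1.** *Let $\gamma\ge2$ and $m\ge6$, let Assumption 1 hold, and let $\mathcal E_c$ be unbounded. Suppose a continuous feedback $u(t,\eta,z)$, locally Lipschitz in the state, makes the origin of (1) uniformly globally asymptotically stable. Then (1) is semiglobally statically stabilizable.*

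*Proof.* The closed-loop solutions starting from $(x_0,0)$ at time zero form a planner. ∎

### D. Application to Mechanical Systems

Consider a smooth Lagrangian $\frac12\dot q^\top M(q)\dot q-U(q)$, with $M$ positive definite and $q=(q_a,q_u)\in\mathbb R^m\times\mathbb R^d$. Forces act on $q_a$ only, and $\partial U/\partial q_u$ vanishes at the origin. Partial feedback linearization [19] gives the form (1), with $\gamma=2$, $v=\dot q_a$ and $z=(q_u,\pi)$, where $\pi$ is the momentum conjugate to $q_u$. Theorem 2 thus applies to every such system that meets its hypotheses.

Set $A=M_{uu}^{-1}M_{ua}$ and $S=M_{aa}-M_{au}A$. The equations for $x=(q,\pi)$ are

$$
\dot q_a=v,\qquad\dot q_u=M_{uu}^{-1}\pi-Av,\qquad
\dot\pi_j=\tfrac12\,v^\top\frac{\partial S}{\partial q_{u,j}}\,v+(\text{terms affine in }v).
$$

The equilibria are the rest states with $\partial U/\partial q_u=0$. The quadratic terms are the centrifugal forces exploited in vibrational control [20]. When they are indefinite, neither a clock nor a planner has to be supplied.

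**Corollary 2.** *Suppose that $\sum_j\nu_j\,\partial S/\partial q_{u,j}$ is indefinite for every $q$ and every $\nu\ne0$, and that the linearization at the origin is controllable. Then the system is semiglobally statically stabilizable if $\mathcal E_c$ is unbounded, and only if $\mathcal E$ is unbounded.*

*Proof.* Indefiniteness forces $m\ge2$. Put $e=M_{uu}^{-1}\pi+Aq_a+q_u$ and $V=|q|^2+|e|^2$. The map $(q,\pi)\mapsto(q,e)$ is a diffeomorphism fixing the origin, so $V$ is proper and positive definite.

Where $e\ne0$, we have $\partial V/\partial\pi\ne0$. Then $\dot V$ is a polynomial in $v$ with indefinite quadratic part, so it is unbounded below. Where $e=0$, the choice $v=-q_a$ gives $\dot V=-2|q|^2$, which is negative unless $x=0$. Thus $V$ is a reduced CLF, and Theorem 2 applies. ∎

Both outcomes occur. Take $m=2$, $d=1$ and $M=\operatorname{diag}(e^{q_u},e^{-q_u},1)$.

- If $\partial U/\partial q_u=q_{a,1}-\sin q_u$, the equilibria form an unbounded connected surface and all are controllable. The system is semiglobally statically stabilizable.
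- If $\partial U/\partial q_u=(q_{a,1}-1)^2+q_{a,2}^2+q_u^2-1$, they form a sphere. The origin is still controllable and the same $V$ is a reduced CLF, but the system is not semiglobally statically stabilizable.

## V. Conclusion

We considered smooth systems on Euclidean space with relative degree at least two and a linearly controllable origin. A uniformly globally stabilizing time-varying policy with two or more inputs, or a continuous planner of uniformly bounded overshoot with six or more, yields smooth static feedbacks with arbitrarily large regions of attraction. The one additional requirement is an unbounded connected set of controllable equilibria through the origin, and an unbounded connected set of equilibria is necessary.

The construction uses unconstrained inputs and gives no bound on their size. It remains open whether a single feedback can work globally, whether six can be lowered to two, and what the corresponding criterion is for one input.
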